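# When Does Distributed Mallows Averaging Return the Full-Sample Least Squares Estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed Mallows averaging combines the ridge or least squares estimators from $K$ data subsets with nonnegative weights that sum to one. We ask when the result is exactly the least squares estimator of the undivided data. With $p$ covariates, local least squares fits and i.i.d. normal errors, equality fails with probability at most $2\exp\{-(K-2p)^2/(2K)\}$ whenever $K\ge2p$. This holds for every design whose subsets have full rank, and the boundary $2p$ cannot be lowered. A larger multiple of $p$ suffices for a class of smooth symmetric error laws. For Gaussian designs in which $p$, $K$ and the common subset size grow proportionally, we find the sharp threshold and the limiting loss on both sides of it. Above the threshold, the known efficiency loss of one-shot averaging disappears. For isotropic Gaussian designs and weak signals the analysis also covers local ridge fits, whose shrinkage is asymptotically cancelled by the Mallows weights above an explicit threshold.

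**Keywords:** Convex hull, divide and conquer, Mallows model averaging, phase transition, ridge regression.

## 1. Introduction

Large data sets are often stored on many machines, and a common way to fit a regression to them is to average the estimators computed on each machine. When the number of covariates is comparable with the local sample size, this has a statistical cost (Rosenblatt and Nadler, 2016). For $N$ observations, $p$ covariates and $K$ machines, Dobriban and Sheng (2021) showed that in Marchenko–Pastur models the best design-dependent weighting of local least squares estimators has relative efficiency about $(N-Kp)/(N-p)$. Dobriban and Sheng (2020) and Ramchandran and Mukherjee (2026) analysed weighted averages of local ridge estimators. Guerre and Wang (2026) studied how estimating the weights limits the number of estimators that can be combined.

Model averaging supplies weights that respond to the realised errors. Hansen (2007) proposed choosing them by the Mallows criterion, and Wan et al. (2010) extended its asymptotic optimality to continuous weights. Nonasymptotic bounds for aggregating affine estimators are given by Bellec (2018) and Peng (2026), and distributed versions of Mallows averaging by Zhang et al. (2023). Zhang et al. (2025) used a global Mallows criterion to weight the subset ridge estimators themselves. They proved that it asymptotically matches the best weights if $K$ grows slowly enough. In their simulations it is also strikingly close to full-sample least squares, while the simple average is much worse.

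This paper asks when the estimator of Zhang et al. (2025) *equals* the full-sample least squares estimator. For local least squares fits, equality means that the pooled estimator lies in the convex hull of the local ones. This is not automatic: the pooled estimator is a matrix-weighted average, and such an average can leave the hull (Chamberlain and Leamer, 1976; Chen et al., 2020). We obtain three answers.

First, for i.i.d. normal errors and any design with full-rank subsets, slightly more than $2p$ subsets suffice. We determine the worst-case failure probability within a factor of two. In the same setting, the risk of the Mallows average never exceeds that of the best fixed weights, whatever $K$ is.

Second, for Gaussian designs with subsets of size $n$ and $p/n\to\gamma\in(0,1)$, there is a sharp threshold at $K/p=\kappa_c(\gamma)$, where $\kappa_c$ increases from 1 to 2. Above it the efficiency is 1, compared with $1-\gamma$ for the best design-dependent weights. Below it we give the limiting loss explicitly.

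Third, for local ridge fits with isotropic Gaussian design and weak signal, the same threshold function applies at a different argument. Above it the average is asymptotically equivalent to *unpenalised* least squares, even when the simple average of the ridge fits is much better.

The closest probabilistic results concern a target that is fixed or independent of the vertices. Wendel (1962) computed the probability that the hull of symmetric points covers their centre. Kabluchko and Zaporozhets (2020) treated other such targets for Gaussian polytopes, and Kuchibhotla et al. (2024) used hulls of subsample estimators as confidence regions for the true parameter. Our target is built from the same data as the vertices, and this dependence moves the threshold. For the sharp asymptotics we use the inequality of Gordon (1988), in the manner of Stojnic (2013) and Thrampoulidis et al. (2014). Han (2023) applied that method to nonnegative least squares, and threshold equations of our type arise for projected simplices (Donoho and Tanner, 2005).

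Section 2 describes the estimator, Section 3 states the results, and Section 4 evaluates the limits numerically. Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Ridge Regression Estimation and Averaging

### 2.1. Model framework and estimation

Let
$$Y=X\beta+\varepsilon,\tag{1}$$
where $X$ is $N\times p$ and the errors are i.i.d. with mean zero and variance $\sigma^2>0$. The data are split into subsets $\{Y_k,X_k\}$ of sizes $N_k$, $k=1,\dots,K$. Put $S_k=X_k^TX_k$ and $S=X^TX$. For $\lambda\ge0$, the local estimators and their hat matrices are
$$\hat\beta_k=(S_k+N_k\lambda I_p)^{-1}X_k^TY_k,\qquad P_k=X_k(S_k+N_k\lambda I_p)^{-1}X_k^T.$$
For $W$ in the simplex $H=\{W\in[0,1]^K:\sum_kw_k=1\}$, write $\hat\beta(W)=\sum_kw_k\hat\beta_k$. The full-sample least squares estimator is $\tilde\beta=S^{-1}X^TY$. Define
$$L(W)=\|X\{\hat\beta(W)-\beta\}\|^2,\qquad R(W)=\mathbf E\{L(W)\mid X\},\qquad \xi_N=\inf_{W\in H}R(W).$$

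### 2.2. The global Mallows criterion

The homoscedastic criterion of Zhang et al. (2025) is
$$\widehat C_g(W)=\|Y-X\hat\beta(W)\|^2+2\hat\sigma^2\sum_{k=1}^Kw_k\operatorname{tr}(P_k),$$
with $\hat\sigma^2=N^{-1}\sum_k\|(I-P_k)Y_k\|^2$. Let $\hat W$ minimise it over $H$. Since $Y-X\tilde\beta$ is orthogonal to the columns of $X$, $\hat W$ also minimises
$$\|X\{\hat\beta(W)-\tilde\beta\}\|^2+2\hat\sigma^2\sum_{k=1}^Kw_k\operatorname{tr}(P_k).\tag{2}$$
When $\lambda=0$, every trace equals $p$. In that case $\hat\beta(\hat W)$ is the projection of $\tilde\beta$ onto $\operatorname{conv}(\hat\beta_1,\dots,\hat\beta_K)$ in the norm $\|X\cdot\|$.

## 3. Theoretical Results

### 3.1. Exact recovery for arbitrary designs

Let
$$\omega_{K,p}=2^{1-K}\sum_{i=0}^{p-1}\binom{K-1}{i}.$$
By Hoeffding's inequality,
$$\omega_{K,p}\le\exp\{-(K-2p)^2/(2K)\}\qquad\text{for }K\ge2p.\tag{3}$$
We use two conditions.

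**Condition 1** $\lambda=0$, $X$ is nonrandom, and every $X_k$ has rank $p$.

**Condition 2** The errors have a finite fourth moment and a density $e^{-\psi}$, where $\psi$ is even and has a bounded continuous second derivative. Write $\Lambda=\sigma^2\sup\psi''$.

Condition 1 only makes the local estimators well defined. It permits unequal sample sizes, severe multicollinearity and subsets with unrelated designs. In Condition 2 we always have $\Lambda\ge1$. The normal law has $\Lambda=1$, the logistic law has $\Lambda=\pi^2/6$, and Student's law with $\nu>4$ degrees of freedom has $\Lambda=(\nu+1)/(\nu-2)$.

**Theorem 1.** *Let Condition 1 hold.*

*(i) If the errors are normal, then*
$$\mathbf P\{\hat\beta(\hat W)\ne\tilde\beta\}\le2\omega_{K,p}.\tag{4}$$
*For all $p,K\ge2$, the supremum of this probability over designs is at least $\omega_{K,p}$.*

*(ii) Under Condition 2, there is a constant $C$ depending only on $\psi$ such that, for all $x>0$,*
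$$\mathbf P\{\hat\beta(\hat W)\ne\tilde\beta\}\le\{1+e^{2(\Lambda-1)p+x}\}\,\omega_{K,p}+Cp/x^2.\tag{5}$$
*In particular, the probability tends to zero uniformly over designs if $K\to\infty$ and $\liminf K/p>2(\Lambda+\sqrt{\Lambda^2-1})$.*

*Proof.* Given in Appendix A. □

Since $\omega_{K,p}\to1$ when $p\to\infty$ and $\limsup K/p<2$, the worst-case threshold for normal errors is exactly $2p$. The next theorem covers small $K$ as well.

**Theorem 2.** *Let Condition 1 hold and let the errors be normal. Then*
$$0\le\mathbf EL(\hat W)-p\sigma^2\le\min\{1,(6\omega_{K,p})^{1/2}\}\,(\xi_N-p\sigma^2).\tag{6}$$
*If $p>K+2$, then also*
$$\mathbf E\left\{\frac{L(\hat W)}{\inf_{W\in H}L(W)}\right\}\le1+\frac{K}{p-K-2}.\tag{7}$$

*Proof.* Given in Appendix A. □

The risk of $\tilde\beta$ is $p\sigma^2$, so $\xi_N-p\sigma^2$ is the cost of splitting the data under the best fixed weights. By (6), the Mallows weights never increase this cost, and they reduce it exponentially beyond $2p$.

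By (7), asymptotic optimality holds in this setting for every design when $K=o(p)$. For comparison, balanced well-conditioned subsets have $\xi_N\asymp p$ and single-subset risks of order $Kp$. Condition 3 of Zhang et al. (2025) then requires $K=o(p^{G/(G+3)})$ for a fixed integer $G$.

### 3.2. Sharp threshold and limiting loss

We now let the dimensions grow together and allow ridge penalties.

**Condition 3** $N_k=n$ for all $k$, and $p\to\infty$ with $p/n\to\gamma\in(0,\infty)$ and $K/p\to\kappa\in(0,\infty)$.

**Condition 4** The rows of $X$ are i.i.d. $N(0,\Sigma)$. The errors are independent of $X$ and follow a fixed law with a finite moment of order $4+\delta_0$ for some $\delta_0>0$.

**Condition 5** One of the following holds.

**(a)** $\lambda=0$ and $\gamma<1$, with $\beta$ and the positive definite matrix $\Sigma$ arbitrary. In this case set $\rho=0$.

**(b)** $\lambda>0$ is fixed, $\Sigma=I_p$, and $N\|\beta\|^2/(p\sigma^2)\to\rho\in[0,\infty)$.

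Condition 4 requires neither symmetry nor a density. Condition 5(b) allows $p>n$. Its signal strength is the one at which full-sample ridge regression improves on $\tilde\beta$ by a constant factor.

Let $a$ be the smaller root of $(1-a)(1-\gamma a)=\lambda a$, and put
$$\tau=\frac{a^2}{1-\gamma a^2},\qquad r=\tau+(1-a)^2\rho,\qquad\theta=\frac{1-2a+r}{\tau}.\tag{8}$$
Then $\theta>0$. Under Condition 5(a), $a=1$, $\tau=r=1/(1-\gamma)$ and $\theta=\gamma$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For $\vartheta>0$, define
$$m(t)=t\Phi(t)+\phi(t),\qquad j_\vartheta(t)=t-(1-\vartheta)m(t).$$
The threshold function is
$$\kappa_c(\vartheta)=1/\Phi(t_\vartheta),\qquad\text{where }j_\vartheta(t_\vartheta)=0.\tag{9}$$
Finally, define $t=t(\kappa,\vartheta)$ and $D(\kappa,\vartheta)$ by
$$\kappa\{\Phi(t)+m(t)j_\vartheta(t)\}=1,\qquad D(\kappa,\vartheta)=\sqrt\kappa\,j_\vartheta(t),\tag{10}$$
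and write $D_+=\max(D,0)$.

**Lemma 1.** *The roots in (9) and (10) are unique and depend smoothly on their parameters. The function $\kappa_c$ is strictly increasing, with $\kappa_c(0+)=1$ and $\kappa_c(1)=2$. The sign of $D(\kappa,\vartheta)$ is that of $\kappa_c(\vartheta)-\kappa$, and*
$$\frac{\partial}{\partial\vartheta}D_+^2(\kappa,\vartheta)=\{1-\kappa\Phi(t(\kappa,\vartheta))\}_+.\tag{11}$$

**Theorem 3.** *Let Conditions 3–5 hold, and put $t=t(\kappa,\theta)$. Then*
$$\frac{\|X\{\hat\beta(\hat W)-\tilde\beta\}\|^2}{p\sigma^2}\xrightarrow{p}\tau D_+^2(\kappa,\theta),\tag{12}$$
$$\frac{L(\hat W)}{p\sigma^2}\xrightarrow{p}1+\tau D_+^2(\kappa,\theta)-2(1-a)\{1-\kappa\Phi(t)\}_+.\tag{13}$$
*The equal weights and the infeasible best weights satisfy*
$$\frac{L(K^{-1}\mathbf 1)}{p\sigma^2}\xrightarrow{p}r,\qquad\frac{\inf_{W\in H}L(W)}{p\sigma^2}\xrightarrow{p}\tau D_+^2(\kappa,r/\tau).\tag{14}$$
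*If $\kappa<\kappa_c(\theta)$, the limit in (12) is positive. If $\kappa>\kappa_c(\theta)$, then $\mathbf P\{\hat\beta(\hat W)=\tilde\beta\}\to1$ under Condition 5(a), while under Condition 5(b)*
$$\|X\{\hat\beta(\hat W)-\tilde\beta\}\|^2=O_p(p^{-1}\log p).\tag{15}$$

*Proof.* Given in Appendix A. □

The left side of (15) is not divided by $p$. Thus, above the threshold, all linear contrasts of the averaged ridge estimator agree with those of $\tilde\beta$ up to a vanishing fraction of a standard error.

**Corollary 1.** *Under Conditions 3, 4 and 5(a), $\xi_N/(p\sigma^2)\xrightarrow{p}1/(1-\gamma)$ and*
$$\mathbf P\{\hat\beta(\hat W)=\tilde\beta\}\to\begin{cases}0,&\kappa<\kappa_c(\gamma),\\1,&\kappa>\kappa_c(\gamma).\end{cases}$$
*For every $\kappa>0$, the ratio $\inf_{W\in H}L(W)/L(\hat W)$ converges in probability to a constant smaller than one.*

The last assertion shows that the range $K=o(p)$ for asymptotic optimality cannot be extended to any positive limit of $K/p$.

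## 4. A numerical illustration

Table 1 evaluates the limits for local least squares fits. The entries are computed from (9), (10), (13) and (14), not by simulation. Losses are divided by $p\sigma^2$, so that $\tilde\beta$ has limiting loss 1.

Table 1: Thresholds and limiting losses under Condition 5(a)

| $\gamma$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Threshold $\kappa_c(\gamma)$ | 1.225 | 1.411 | 1.643 | 1.833 | 1.935 |
| Equal weights, any $\kappa$ | 1.11 | 1.33 | 2.00 | 4.00 | 10.00 |
| Mallows weights, $\kappa=1$ | 1.01 | 1.04 | 1.16 | 1.58 | 2.90 |
| Mallows weights, $\kappa>\kappa_c(\gamma)$ | 1 | 1 | 1 | 1 | 1 |

For ridge fits the transition can be harmful. Take $\gamma=1/2$, $\lambda=3/4$ and $\rho=1$. Then $a=1/2$, $\tau=2/7$, $\theta=15/8$ and $\kappa_c(\theta)\approx2.49$. The simple average has limiting loss $15/28\approx0.54$, whereas the Mallows average has limiting loss 1 for every $\kappa>\kappa_c(\theta)$.

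## 5. Concluding remarks

In the settings studied here, the global Mallows criterion reproduces full-sample least squares once there are enough subsets. This removes the cost of splitting for local least squares fits, and it removes the benefit of shrinkage for local ridge fits. These are statements about what the estimator does, not about saving communication. The algorithm of Zhang et al. (2025) transmits $K\times K$ matrices, which for $K>p$ is no cheaper than transmitting the $S_k$.

We have not determined whether the factor 2 in (4) can be removed, or whether the worst-case threshold is $2p$ for every law in Condition 2. Sharp thresholds for non-Gaussian designs, heteroscedastic subsets and ridge fits with general $\Sigma$ also remain open.

## Appendix A. Proofs

For matrices, $\|\cdot\|$ is the operator norm. "With high probability" means with probability tending to one. Besides standard concentration inequalities and the Marchenko–Pastur theorem, we use the following two results.

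*Wendel's theorem* (Wendel, 1962). Let $b_1,\dots,b_K$ be independent random vectors in $\mathbb R^p$, each symmetric about zero, such that any $\min(p,K)$ of them are almost surely linearly independent. Then $\mathbf P\{0\notin\operatorname{conv}(b_1,\dots,b_K)\}=\omega_{K,p}$.

*Gordon's inequality* (Thrampoulidis et al., 2014, Theorem II.1(i)). Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. For compact sets $\mathcal A,\mathcal B$, a continuous function $\Psi$ and $c\in\mathbb R$,
$$\mathbf P\Big[\min_{x\in\mathcal A}\max_{y\in\mathcal B}\{y^TGx+\Psi(x,y)\}<c\Big]\le2\,\mathbf P\Big[\min_{x\in\mathcal A}\max_{y\in\mathcal B}\{\|x\|g^Ty+\|y\|h^Tx+\Psi(x,y)\}\le c\Big].$$
We call the min-max on the right the auxiliary value.

### Proof of Theorem 1

Put
$$b_k=\hat\beta_k-\beta=S_k^{-1}X_k^T\varepsilon_k,\qquad b=\tilde\beta-\beta=S^{-1}X^T\varepsilon,\qquad d_k=b_k-b.$$
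Let $P_X=XS^{-1}X^T$, and let $T=I-2P_X$, which is an orthogonal involution. Since $d_k=S_k^{-1}X_k^T(\varepsilon_k-X_kb)$, each $d_k$ is a function of $(I-P_X)\varepsilon$. Replacing $\varepsilon$ by $T\varepsilon$ therefore fixes every $d_k$ and changes $b$ to $-b$.

Consider the sets of error vectors
$$E_1=\{0\notin\operatorname{conv}(d_1,\dots,d_K)\},\qquad E_2=\{0\notin\operatorname{conv}(b_1,\dots,b_K)\}.$$
By (2), $\hat\beta(\hat W)\ne\tilde\beta$ exactly when $\varepsilon\in E_1$. The $b_k$ are independent and symmetric and have densities, so $\mathbf P(\varepsilon\in E_2)=\omega_{K,p}$.

If $\varepsilon\in E_1$, some $u$ satisfies $u^Td_k>0$ for all $k$. When $u^Tb\ge0$, all $u^T(d_k+b)$ are positive, so $\varepsilon\in E_2$. Otherwise all $u^T(d_k-b)$ are positive, so $T\varepsilon\in E_2$. Hence
$$\mathbf P(\varepsilon\in E_1)\le\omega_{K,p}+\mathbf P(T\varepsilon\in E_2).\tag{A.1}$$
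For normal errors, $T\varepsilon$ has the law of $\varepsilon$, which proves (4).

For the lower bound, let $e_1$ be the first coordinate vector and take
$$S_1=I+Me_1e_1^T,\qquad S_2=I+M(I-e_1e_1^T),\qquad S_k=I\quad(k\ge3).$$
As $M\to\infty$, $b\to0$ in probability because $S\succeq MI$. Thus $(d_k)$ converges in law to independent centred normal vectors that are nondegenerate on $e_1^\perp$, on $\mathbb Re_1$, and on $\mathbb R^p$ for $k\ge3$, respectively. For $p\ge2$ these satisfy the hypotheses of Wendel's theorem. The configurations whose hull omits zero form an open set, so the portmanteau theorem gives $\liminf_M\mathbf P(\varepsilon\in E_1)\ge\omega_{K,p}$.

For (ii), let $f$ be the joint density of $\varepsilon$ and put $Q(e)=\log\{f(e)/f(Te)\}$. Since $T$ preserves Lebesgue measure, for any $s$,
$$\mathbf P\{T\varepsilon\in E_2,\ Q(\varepsilon)\le s\}\le e^s\int_{\{Te\in E_2\}}f(Te)\,de=e^s\omega_{K,p}.\tag{A.2}$$
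Let $c_\psi=\sup\psi''$ and $\zeta_i=c_\psi\varepsilon_i-\psi'(\varepsilon_i)$. Taylor's formula gives
$$Q(\varepsilon)\le-2\sum_i\psi'(\varepsilon_i)(P_X\varepsilon)_i+2c_\psi\|P_X\varepsilon\|^2=2\zeta^TP_X\varepsilon.$$
By Condition 2, $\mathbf E\zeta_i=0$ and $|\zeta_i|\le C|\varepsilon_i|$. Integration by parts gives $\mathbf E\{\varepsilon_i\psi'(\varepsilon_i)\}=1$. Hence $\mathbf E(\zeta_i\varepsilon_i)=\Lambda-1$, which is nonnegative because $\zeta_i\varepsilon_i\ge0$. Independence across $i$ now yields
$$\mathbf E(\zeta^TP_X\varepsilon)=(\Lambda-1)p,\qquad\operatorname{Var}(\zeta^TP_X\varepsilon)\le C\sum_{i,l}(P_X)_{il}^2=Cp.$$
Take $s=2(\Lambda-1)p+x$. Chebyshev's inequality, (A.1) and (A.2) prove (5).

Finally, put $y=p/K\le1/2$. By (3),
$$e^{2(\Lambda-1)p}\omega_{K,p}\le\exp\{-K(1-4\Lambda y+4y^2)/2\}.$$
The smaller root of the quadratic is $1/\{2(\Lambda+\sqrt{\Lambda^2-1})\}\le1/2$. Under the stated growth condition, the bound is therefore eventually at most $e^{-2cK}$ for some $c>0$. Taking $x=cK$ in (5) completes the proof. □

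### Proof of Theorem 2

Put $Z=Xb$ and $y(W)=\sum_kw_kXd_k$, so that $L(W)=\|Z+y(W)\|^2$. By (2), $\hat y=y(\hat W)$ is the point of $\operatorname{conv}(Xd_1,\dots,Xd_K)$ nearest to zero. For normal errors, $Z=P_X\varepsilon$ is independent of $(d_k)$, and hence of $\hat y$. Therefore
$$\mathbf EL(\hat W)=p\sigma^2+\mathbf E\|\hat y\|^2,\qquad R(W)=p\sigma^2+\mathbf E\|y(W)\|^2.$$
For each fixed $W$ we have $\|\hat y\|^2\le\|y(W)\|^2\,1\{\varepsilon\in E_1\}$. Also $\mathbf E\|y(W)\|^4\le3\{\mathbf E\|y(W)\|^2\}^2$, since $y(W)$ is centred normal. The Cauchy–Schwarz inequality and (4) give (6).

For (7), let $Z_1$ be the projection of $Z$ onto the span of the $Xd_k$, whose dimension $l$ is at most $K$. We use the projection inequality $\|\hat y\|^2\le\|y(W)\|^2-\|\hat y-y(W)\|^2$, as is usual in convex aggregation. It gives, for all $W\in H$,
$$L(\hat W)-L(W)\le2Z_1^T\{\hat y-y(W)\}-\|\hat y-y(W)\|^2\le\|Z_1\|^2.$$
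Moreover $L(W)\ge\|Z-Z_1\|^2$. Given $(d_k)$, the variables $\|Z_1\|^2/\sigma^2$ and $\|Z-Z_1\|^2/\sigma^2$ are independent $\chi^2_l$ and $\chi^2_{p-l}$. Their ratio has mean $l/(p-l-2)\le K/(p-K-2)$. □

### Proof of Lemma 1

For standard normal $Z$, we have $m(t)=\mathbf E(Z+t)_+$, $m'=\Phi$ and $\mathbf E(Z+t)_+^2=\Phi+tm$. With $V(t)=\operatorname{Var}\{(Z+t)_+\}$, it follows that
$$F_\vartheta:=\Phi+mj_\vartheta=V+\vartheta m^2.\tag{A.3}$$
Differentiation gives
$$j_\vartheta'=1-(1-\vartheta)\Phi\ge\min(1,\vartheta),\qquad F_\vartheta'=2mj_\vartheta'>0.$$
So $j_\vartheta$ is an increasing bijection of $\mathbb R$, and $F_\vartheta$ increases from $0$ to $\infty$. This proves existence and uniqueness of the roots, and the implicit function theorem gives smoothness.

Since $F_\vartheta(t_\vartheta)=1/\kappa_c(\vartheta)$, the quantities $D$, $t-t_\vartheta$ and $\kappa_c(\vartheta)-\kappa$ have the same sign. The root $t_\vartheta$ strictly decreases in $\vartheta$, because $j_\vartheta$ strictly increases in $\vartheta$. Clearly $t_1=0$. As $\vartheta\downarrow0$, $t_\vartheta\to\infty$ because $t-m(t)<0$ for all $t$.

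From (10),
$$1-\kappa\Phi(t)=\sqrt\kappa\,m(t)D.\tag{A.4}$$
Implicit differentiation gives $\partial t/\partial\vartheta=-m/(2j_\vartheta')$, so $\partial D/\partial\vartheta=\sqrt\kappa\,m/2$. Together with (A.4), this proves (11). □

### Two lemmas for Theorem 3

Let $\mathcal V=\{\sqrt K(W-K^{-1}\mathbf 1):W\in H\}$. Lemma 2 locates a point relative to a perturbed Gaussian image of $\mathcal V$. Lemma 3 shows that the hull of the local estimators has this form.

**Lemma 2.** *Let $p\to\infty$ and $K/p\to\kappa\in(0,\infty)$. Let $G$ be a $p\times K$ standard normal matrix, and let $x\in\mathbb R^p$ be independent of $G$ with $\|x\|^2\xrightarrow{p}\vartheta>0$. Let $A$ and $x'$ be any random matrix and vector with $\|A-G/\sqrt p\|=o_p(1)$ and $\|x'-x\|=o_p(1)$. Put $D=D(\kappa,\vartheta)$. Then $\operatorname{dist}(x',A\mathcal V)\xrightarrow{p}D_+$. If $D<0$, then with high probability $A\mathcal V$ contains the ball of radius $|D|/2$ about $x'$.*

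*Proof.* Let $g\in\mathbb R^p$ and $h\in\mathbb R^K$ be standard normal and independent of each other and of $x$. We apply Gordon's inequality conditionally on $x$. Put $s(v)=(\|v\|^2+\vartheta)^{1/2}$. Since $\|g\|^2/p\to1$ and $g^Tx/\sqrt p\to0$ in probability,
$$\big\|\,\|v\|g/\sqrt p-x\big\|=\{1+o_p(1)\}s(v)\quad\text{uniformly in }v.\tag{A.5}$$
For fixed $t$, put $q_k=(h_k+t)_+$, and let bars denote averages over $k$. By the law of large numbers, in probability,
$$\bar h\to0,\qquad\bar q\to m(t),\qquad\frac{\|q-\bar q\mathbf 1\|^2}{K}\to V(t),\qquad\frac{h^T(q-\bar q\mathbf 1)}{K}\to\Phi(t).\tag{A.6}$$

*Upper bound and containment.* Take $t=t(\kappa,\vartheta)$ and $v^*=(q-\bar q\mathbf 1)/(\sqrt K\bar q)$, which corresponds to the weights $q/(K\bar q)$. With high probability, $v^*$ belongs to the nonrandom set
$$\mathcal V_0=\{v\in\mathcal V:\|v\|\le1+\sqrt{V(t)}/m(t)\}.$$
By (A.3), (A.4) and (A.6),
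$$\frac{h^Tv^*}{\sqrt p}-s(v^*)\xrightarrow{p}\frac{\sqrt\kappa\,\Phi(t)}{m(t)}-\frac1{\sqrt\kappa\,m(t)}=-D.$$
When $v^*\in\mathcal V_0$, the auxiliary value of $\min_{\|u\|=1}\max_{v\in\mathcal V_0}u^T(Gv/\sqrt p-x)$ is at least
$$h^Tv^*/\sqrt p-\big\|\,\|v^*\|g/\sqrt p-x\big\|=-D+o_p(1).$$
The sets $\mathcal V_0$ are uniformly bounded, so replacing $(G/\sqrt p,x)$ by $(A,x')$ changes the original min-max by $o_p(1)$. Hence, for each $\delta>0$, with high probability
$$\min_{\|u\|=1}\max_{v\in\mathcal V}u^T(Av-x')\ge-D-\delta.$$
This is a lower bound on the support function of the compact convex set $A\mathcal V-x'$. It gives $\operatorname{dist}(x',A\mathcal V)\le(D+\delta)_+$. If $D<0$, taking $\delta=|D|/2$ gives the asserted ball.

*Lower bound.* Suppose $D>0$. Choose $\kappa'>\kappa$ with $D'=D(\kappa',\vartheta)>0$. Put $\eta=(\kappa/\kappa')^{1/2}<1$, and now take $t=t(\kappa',\vartheta)$. Since $h_k\le q_k-t$ and the weights are nonnegative,
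$$h^Tv\le(q-\bar q\mathbf 1)^Tv+\sqrt K(\bar q-t-\bar h)\qquad\text{for all }v\in\mathcal V.$$
We have $m-t=\vartheta m-j_\vartheta$. Also, by the Cauchy–Schwarz inequality and (A.3), $\sqrt V\|v\|+\vartheta m\le s(v)/\sqrt{\kappa'}$. Thus (A.6) gives, uniformly on $\mathcal V$,
$$h^Tv/\sqrt p\le\{\eta+o_p(1)\}s(v)-\eta D'.\tag{A.7}$$
The same bound holds with $-h$ in place of $h$.

By (A.5) and (A.7), the auxiliary value of
$$\min_{v\in\mathcal V}\max_{\|u\|=1}\{u^T(Gv/\sqrt p-x)-(1-\eta)s(v)/2\}$$
exceeds $\eta D'$ with high probability. So, with high probability,
$$\|Gv/\sqrt p-x\|\ge\eta D'+(1-\eta)s(v)/2\qquad\text{for all }v\in\mathcal V.$$
Passing to $(A,x')$ changes the left side by $o_p(1)s(v)$ uniformly, and the last term absorbs this change. Therefore $\operatorname{dist}(x',A\mathcal V)\ge\eta D'$ with high probability. Let $\kappa'\downarrow\kappa$. □

From now on we take $\sigma=1$ by rescaling. Under Condition 5(a) we may also take $\Sigma=I_p$ and $\beta=0$. Indeed, replacing $X$ by $X\Sigma^{-1/2}$ and $Y$ by $\varepsilon$ leaves (2) and all the losses unchanged. Define
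$$z_k=\sqrt{N/p}\,(\hat\beta_k-\beta),\qquad z_0=\sqrt{N/p}\,(\tilde\beta-\beta),\qquad\beta^*=\sqrt{N/p}\,\beta.$$
Let $\bar z=K^{-1}\sum_{k=1}^Kz_k$ and $\mathcal C=\operatorname{conv}(z_1,\dots,z_K)$. Note that $\|\beta^*\|^2\to\rho$. Also $\|S/N-I\|=o_p(1)$, because $p/N\to0$.

**Lemma 3.** *Let Conditions 3–5 hold. On an enlarged probability space there are a $p\times K$ standard normal matrix $G$ and vectors $\eta_1,\eta_2\sim N(0,I_p/p)$, all three independent, and a matrix $A$ with $\|A-G/\sqrt p\|=o_p(1)$, such that*
$$\mathcal C=\bar z+\sqrt\tau A\mathcal V,$$
$$\bar z=\sqrt\tau\,\eta_1-(1-a)\beta^*+o_p(1),\qquad z_0=a\tau^{-1/2}\eta_1+a\sqrt\gamma\,\eta_2+o_p(1),$$
*with remainders measured in Euclidean norm. Moreover, $\max_{k,l}|\operatorname{tr}P_k-\operatorname{tr}P_l|=O_p(\sqrt{\log p})$.*

*Proof. Step 1: local Gram matrices.* Put
$$u_k=\sqrt n(S_k+n\lambda I)^{-1}X_k^T\varepsilon_k,\qquad y_k=X_k^T\varepsilon_k/\sqrt n,$$
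and let $\Gamma_k$ be the Gram matrix of $(u_k,y_k)$. We claim that
$$\max_k\|\Gamma_k/p-\Gamma\|=o_p(1),\qquad\Gamma=\begin{pmatrix}\tau&a\\a&1\end{pmatrix}.\tag{A.8}$$
Let $f_i(x)=x/(x+\lambda)^i$, with $f_i(0)=0$. For $i=0,1,2$, the quadratic form $\varepsilon_k^Tf_i(X_kX_k^T/n)\varepsilon_k$ equals $\|y_k\|^2$, $u_k^Ty_k$ and $\|u_k\|^2$, respectively.

Let $\mu_\gamma$ be the Marchenko–Pastur law, so that $\int f_0\,d\mu_\gamma=1$. Its transform $s=\int(x+\lambda)^{-1}d\mu_\gamma$ satisfies $s^{-1}=1-\gamma+\lambda+\gamma\lambda s$. This gives $\int f_1\,d\mu_\gamma=1-\lambda s=a$ and $\int f_2\,d\mu_\gamma=-da/d\lambda=\tau$.

Outside an event of probability $O(e^{-cp})$, the singular values of $X_k/\sqrt n$ are at most $2+\sqrt\gamma$ and, if $\gamma<1$, at least $(1-\sqrt\gamma)/2$. On this range, $x\mapsto f_i(x^2)$ agrees with a bounded Lipschitz function. By the Marchenko–Pastur theorem and Gaussian concentration, $p^{-1}\operatorname{tr}f_i(X_kX_k^T/n)$ is within any fixed $\delta>0$ of $\int f_i\,d\mu_\gamma$, except with exponentially small probability.

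By left rotation invariance of $X_k$, the quadratic form has the law of $\|\varepsilon_k\|^2\,e^Tf_i(X_kX_k^T/n)e$, where $e$ is an independent uniform unit vector. By concentration on the sphere, the second factor is within $\delta$ of $n^{-1}\operatorname{tr}f_i(X_kX_k^T/n)$, again except with exponentially small probability. Finally, the Marcinkiewicz–Zygmund inequality gives
$$\mathbf P\big(\big|\|\varepsilon_k\|^2/n-1\big|>\delta\big)=O(n^{-1-\delta_0/4}).$$
A union bound over the $K=O(n)$ subsets proves (A.8).

*Step 2: Gaussian coupling.* The $p\times2$ matrices $(u_k,y_k)$ are independent. Their laws are invariant under left multiplication by any orthogonal $O$, as is seen by replacing $X_k$ with $X_kO^T$. Hence $(u_k,y_k)$ has the law of an independent uniform orthonormal two-frame multiplied by $\Gamma_k^{1/2}$. On an enlarged space we can therefore write
$$(u_k,y_k)=Z_k(Z_k^TZ_k)^{-1/2}\Gamma_k^{1/2},$$
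where the $Z_k$ are independent $p\times2$ standard normal matrices. By (A.8) and $\max_k\|Z_k^TZ_k/p-I_2\|=o_p(1)$, this equals $Z_k\{\Gamma^{1/2}+o_p(1)\}$ uniformly in $k$.

Since $a^2/\tau+a^2\gamma=1$, we can write
$$Z_k\Gamma^{1/2}=(\sqrt\tau\,g_{1k},\ a\tau^{-1/2}g_{1k}+a\sqrt\gamma\,g_{2k})$$
with independent standard normal vectors $g_{1k},g_{2k}$. Let $U_1,U_2,G_1,G_2$ have columns $u_k,y_k,g_{1k},g_{2k}$, respectively. Then
$$\|U_1-\sqrt\tau G_1\|+\|U_2-a\tau^{-1/2}G_1-a\sqrt\gamma\,G_2\|=o_p(\sqrt p).\tag{A.9}$$
Indeed, each difference is a sum of two Gaussian matrices of norm $O_p(\sqrt p)$, each multiplied by a diagonal matrix of norm $o_p(1)$.

*Step 3: ridge bias and penalty.* Put $M_k=n\lambda(S_k+n\lambda I)^{-1}$, so that $\operatorname{tr}P_k=p-\operatorname{tr}M_k$. By rotation invariance and Step 1, $\mathbf EM_k=(1-a_p)I$ with $a_p\to a$. Let $B$ have columns $\chi_k=(M_k-\mathbf EM_k)\beta^*$. If $\lambda=0$, then $B=0$ and all the traces are equal.

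Let $\lambda>0$ and $R_k=(S_k+n\lambda I)^{-1}$. The differential of $X_k\mapsto M_k$ is
$$dM_k=-M_k(dX_k)^TX_kR_k-R_kX_k^T(dX_k)M_k.$$
Since $\|M_k\|\le1$ and $\|X_kR_k\|\le1/(2\sqrt{n\lambda})$, this map is $(n\lambda)^{-1/2}$-Lipschitz in Frobenius norm. In particular, $\operatorname{tr}M_k$ is $O(1)$-Lipschitz. Gaussian concentration and a union bound give the assertion about the traces.

The Gaussian Poincaré inequality gives $\operatorname{Cov}(\chi_k)\preceq\|\beta^*\|^2I/(n\lambda)$. The $\chi_k$ are independent and centred, with $\|\chi_k\|\le\|\beta^*\|$. Therefore
$$\mathbf E\|B\|^4\le\sum_{k,l}\mathbf E(\chi_k^T\chi_l)^2\le\|\beta^*\|^4\{K+K^2/(n\lambda)\}=O(K),$$
and so $\|B\|=o_p(\sqrt K)$.

*Step 4: centring.* Put $A_1=\tau^{-1/2}(U_1/\sqrt p-B/\sqrt K)$. By Steps 2 and 3, $\|A_1-G_1/\sqrt p\|=o_p(1)$. The definitions give
$$(z_1,\dots,z_K)=\sqrt{\tau K}A_1-(1-a_p)\beta^*\mathbf 1^T,\qquad z_0=(S/N)^{-1}U_2\mathbf 1/\sqrt{Kp}.$$
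Thus $\mathcal C=\bar z+\sqrt\tau A_1\mathcal V$. By (A.9), the expansions of $\bar z$ and $z_0$ hold with $\eta_i=G_i\mathbf 1/\sqrt{Kp}$.

Let $J=I-\mathbf 1\mathbf 1^T/K$, take a new independent standard normal vector $g_0$, and set
$$G=G_1J+g_0\mathbf 1^T/\sqrt K,\qquad A=A_1J+g_0\mathbf 1^T/\sqrt{Kp}.$$
Then $G$ is standard normal and independent of $(\eta_1,\eta_2)$, and $\|A-G/\sqrt p\|=o_p(1)$. Since $\mathcal V\subset\mathbf 1^\perp$, we have $A\mathcal V=A_1\mathcal V$. □

### Proof of Theorem 3

By Lemma 3, in probability,
$$\|z_0\|^2\to1,\qquad z_0^T\bar z\to a,\qquad\|\bar z\|^2\to r.$$
For fixed $c\in\mathbb R$, the vector $x'=(cz_0-\bar z)/\sqrt\tau$ is within $o_p(1)$ of a vector independent of $G$. Its squared norm tends to
$$\theta_c=(c^2-2ac+r)/\tau\ge1-a^2/\tau=\gamma a^2>0.$$
Lemma 2 therefore gives
$$\varphi_p(c):=\operatorname{dist}^2(cz_0,\mathcal C)\xrightarrow{p}\varphi(c):=\tau D_+^2(\kappa,\theta_c).\tag{A.10}$$
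Write $z(W)=\sum_kw_kz_k$ and $\langle z,z'\rangle_*=z^T(S/N)z'$. Then $L(W)/p=\|z(W)\|_*^2$, and $\|z\|_*/\|z\|\to1$ in probability uniformly in $z\ne0$. The limit of $\|\bar z\|^2$ and (A.10) with $c=0$ prove (14).

Put $\pi_k=\hat\sigma^2\operatorname{tr}(P_k)/p$ and $\Delta=\max_{k,l}|\pi_k-\pi_l|$. Since $\hat\sigma^2\le\|Y\|^2/N=O_p(1)$, Lemma 3 gives $\Delta=O_p(\sqrt{\log p}/p)$. If $\lambda=0$, then $\Delta=0$. By (2), $\hat W$ minimises
$$\|z(W)-z_0\|_*^2+2\pi^TW.\tag{A.11}$$
Let $\hat z=z(\hat W)$, and let $z^\circ$ be the Euclidean projection of $z_0$ onto $\mathcal C$. Comparing the values of (A.11) at $\hat W$ and at weights representing $z^\circ$ gives $\|\hat z-z_0\|^2\le\varphi_p(1)+o_p(1)$. By the projection inequality,
$$\|\hat z-z^\circ\|^2\le\|\hat z-z_0\|^2-\varphi_p(1)=o_p(1).\tag{A.12}$$
Together with (A.10) at $c=1$, this proves (12).

The function $\varphi_p$ is convex and differentiable, with $\varphi_p'(1)=2z_0^T(z_0-z^\circ)$. By (11), $\varphi$ is differentiable, with $\varphi'(1)=2(1-a)\{1-\kappa\Phi(t)\}_+$. For every $\delta>0$,
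$$\frac{\varphi_p(1)-\varphi_p(1-\delta)}{\delta}\le\varphi_p'(1)\le\frac{\varphi_p(1+\delta)-\varphi_p(1)}{\delta}.$$
Applying (A.10) and then letting $\delta\downarrow0$ shows that $\varphi_p'(1)\xrightarrow{p}\varphi'(1)$. Since
$$\|z^\circ\|^2=\|z_0\|^2-\varphi_p'(1)+\varphi_p(1),$$
(13) follows from (A.12).

If $\kappa<\kappa_c(\theta)$, then $D(\kappa,\theta)>0$ by Lemma 1. Suppose instead that $\kappa>\kappa_c(\theta)$. By Lemmas 1–3, there is a constant $\delta>0$ such that, with high probability, $\mathcal C$ contains the $\|\cdot\|_*$-ball of radius $\delta$ about $z_0$. On this event, if $\hat e=\hat z-z_0\ne0$, choose $W\in H$ with $z(W)=z_0-\delta\hat e/\|\hat e\|_*$. The first-order condition for (A.11) gives
$$0\le\langle\hat e,z(W)-\hat z\rangle_*+\pi^T(W-\hat W)\le-\delta\|\hat e\|_*+\Delta.$$
Consequently, on this event,
$$\|X\{\hat\beta(\hat W)-\tilde\beta\}\|^2=p\|\hat e\|_*^2\le p\Delta^2/\delta^2.$$
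The bound is zero under Condition 5(a) and $O_p(p^{-1}\log p)$ under Condition 5(b). □

### Proof of Corollary 1

Here $R(W)=\sum_kw_k^2\operatorname{tr}(SS_k^{-1})$, so $\xi_N^{-1}=\sum_k\{\operatorname{tr}(SS_k^{-1})\}^{-1}$. By Step 1 of Lemma 3 and $\|S/N-I\|=o_p(1)$, we have $\operatorname{tr}(SS_k^{-1})=Kp\tau\{1+o_p(1)\}$ uniformly in $k$. Hence $\xi_N/p\xrightarrow{p}\tau=1/(1-\gamma)$. The threshold statement is Theorem 3 with $\theta=\gamma$.

By (11), (13) and (14), the limit of $\{L(\hat W)-\inf_WL(W)\}/p$ is
$$1-\frac1{1-\gamma}\int_\gamma^1\{1-\kappa\Phi(t(\kappa,\vartheta))\}_+\,d\vartheta.$$
This is positive because the integrand is smaller than one. Since $L(\hat W)/p$ has a finite positive limit, the last assertion follows. □
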